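\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\def\supp{{\rm supp}}
\def\Bx{{\bf x}}
\def\By{{\bf y}}
\def\Bz{{\bf z}}
\def\Bv{{\bf v}}
\def\Bt{{\bf t}}
\def\Bg{{\bf g}}
\def\Bh{{\bf h}}
\def\Bm{{\bf m}}
\def\Bn{{\bf n}}
\def\Ba{{\bf a}}
\def\Bone{{\bf 1}}
\def\A{{\cal A}}
\def\F{{\cal F}}
\def\B{{\cal B}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]

\title{Indispensable monomials and the complexity of\\ minimal Markov bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aoki, Takemura and Yoshida introduced indispensable monomials as a tool for
finding indispensable binomials and for deciding whether a minimal Markov
basis is unique. We determine the complexity of the two underlying decision
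problems. For every hierarchical model with at least three generators, with
the levels and the structural zeros given as input, uniqueness is
$\Pi_2^p$-complete. For general homogeneous toric ideals, the existence of an
indispensable binomial is $\Sigma_2^p$-complete. For general homogeneous toric
ideals we also prove that recognizing a Markov basis, and deciding generation
by quadrics, are NP-hard under randomized reductions. Hence, unless the
polynomial hierarchy collapses, the incompleteness of a proposed Markov basis
cannot always be shown by a short certificate, as it can for a Gr\"obner basis.
\end{abstract}

\section{Introduction}

Diaconis and Sturmfels \cite{DS} showed that a set of moves connects all fibers
of a log-linear model if and only if the corresponding binomials generate its
toric ideal. Such a set is called a Markov basis. Takemura and Aoki \cite{TA}
described the minimal Markov bases and proved that there is only one exactly
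when the indispensable moves suffice. Aoki, Takemura and Yoshida \cite{ATY}
then introduced indispensable monomials, with two purposes: to find the
indispensable binomials, and to decide uniqueness. They allowed that, as a
matter of computation, the monomials might be harder to find than the
binomials.

General criteria for uniqueness were later given in \cite{CKT,OV}. They
presuppose a generating set, or the fibers in which the generators lie.
Criteria that can be read from the model are known for special families.
Hara, Aoki and Takemura \cite{HAT} settled uniqueness for decomposable models
of complete tables. Ohsugi and Hibi \cite{OH} characterized the graphs whose
toric ideals are generated by quadrics. Mori and Ohsugi \cite{MO} recently
showed that, for edge polytopes and cut polytopes, quadratic generation fails
only when there is an indispensable monomial of degree at least three.
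In practice one also has to check lists of moves that were found by hand. For
example, Hemmecke and Malkin \cite{HM} found that a list of $145512$ moves
proposed for $4\times4\times4$ tables lacked $3456$ indispensable moves.

Less is known about the complexity of these questions. Cifuentes and Onn
\cite{CO} proved that computing normal forms and Gr\"obner bases of toric
ideals, and deciding non-membership in the Graver basis, are NP-hard. Results
of this kind leave two possibilities open. An integer programming solver might
answer the questions with little further work. And a negative answer might
always be explained by a small obstruction that is easy to check, as it is for
the graphs of \cite{OH}.

In this paper we show that, for uniqueness, neither is the case unless the
polynomial hierarchy collapses. Fix any hierarchical model with at least three
generators, and let the levels and the structural zeros vary. We prove that
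uniqueness of the minimal Markov basis is $\Pi_2^p$-complete (Theorem
\ref{thm:unique}). With fewer generators the basis is always unique, so every
model is classified. For general homogeneous configurations we prove that the
existence of an indispensable binomial is $\Sigma_2^p$-complete (Theorem
\ref{thm:exist}). By contrast, the indispensable monomials can be listed with
polynomially many integer programs per monomial. In this sense the monomials
are the easier objects.

Our last result concerns the checking of a given list of moves. If the list
misses an indispensable monomial, or if it is not a Gr\"obner basis, then a
single move proves this. We show that, unless the hierarchy collapses, there
are in general no short proofs that the list is not a Markov basis (Theorem
\ref{thm:recog} and Corollary \ref{cor:recog}). This holds even when the list
consists of all moves of degree at most two and contains every indispensable
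monomial. The difficulty is to encode a hard search in a configuration all of
whose fibers are connected by few moves. We do this by making every unwanted
fiber connected through a chip-firing process.

Section \ref{sec:prelim} fixes notation and recalls known facts. Section
\ref{sec:mono} compares indispensable monomials with indispensable binomials.
Uniqueness is treated in Section \ref{sec:unique} and the recognition of Markov
bases in Section \ref{sec:recog}. Section \ref{sec:examples} illustrates the
constructions, and Section \ref{sec:disc} discusses their limits.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

Let $\A=(\Ba_1,\dots,\Ba_p)$ be an integer matrix, written in binary. Its
columns are indexed by {\em cells}. We identify a frequency vector
$\Bx\in\mathbb{N}^p$ with a monomial in the cells, and write $|\Bx|$ for its
degree. The {\em fiber} of $\Bt$ is
$\F_\Bt=\{\Bx\in\mathbb{N}^p\mid\A\Bx=\Bt\}$. A frequency vector is a
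{\em multi-element} if its fiber has at least two elements. Except in
intermediate constructions, $\A$ is {\em homogeneous}, that is, its row space
contains $(1,\dots,1)$.

A {\em move} is an integer vector $\Bz=\Bz^+-\Bz^-$ with $\A\Bz=0$, and its
degree is $|\Bz^+|$. A finite set of moves is a {\em Markov basis} if any two
elements of a fiber are joined inside the fiber by steps $\pm\Bz$ with $\Bz$
in the set. A move is {\em indispensable} if it lies, up to sign, in every
Markov basis. A monomial is {\em indispensable} if every Markov basis has a
move whose positive or negative part is this monomial.

We write $\Bh\sqsubseteq\Bz$ if $\Bh^+\le\Bz^+$ and $\Bh^-\le\Bz^-$. A move
$\Bz\neq0$ is {\em primitive} if $0$ and $\Bz$ are the only moves
$\Bh\sqsubseteq\Bz$. Finally, join two elements of a fiber when their supports
meet. The connected components of this graph are the {\em classes} of the
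fiber. In a fiber of degree $n$ they are the $\B_{n-1}$-equivalence classes
of \cite{TA,ATY}.

\subsection{Known facts on Markov bases and on complexity}

\begin{theorem}[\cite{TA,ATY}]
\label{thm:known}
\ \par
\begin{enumerate}
\item A move $\Bz\ne0$ is indispensable if and only if $\{\Bz^+,\Bz^-\}$ is a
fiber.
\item The minimal Markov basis is unique up to signs if and only if the
indispensable moves form a Markov basis. This holds if and only if every fiber
with more than one class has exactly two elements.
\item The indispensable monomials are the minimal multi-elements.
\item Some minimal Markov basis contains a dispensable monomial if and only if
some fiber with more than one class has a class with more than one element.
\end{enumerate}
\end{theorem}

The primitive moves form a Markov basis and a universal Gr\"obner basis. Their
degrees are bounded by a computable number with polynomially many digits
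\cite[Chapter 4, in particular Theorem 4.7]{St}. The difference of two elements
in different classes of a fiber is primitive. Hence all elements of a fiber
with more than one class have polynomial bit size.

A problem is in $\Sigma_2^p$ if it has the form $\exists u\,\forall v\,R$, where
$u,v$ have polynomial length and $R$ is decidable in polynomial time. The
complements of these problems form $\Pi_2^p$. Let
$\varphi(\alpha_1,\dots,\alpha_k,\beta_1,\dots,\beta_l)$, $k\ge2$, be a 3-CNF
formula, that is, a conjunction of clauses on at most three distinct variables.
Call an assignment $\alpha$ {\em extendable} if $\varphi(\alpha,\beta)$ holds
for some $\beta$. It is $\Pi_2^p$-complete to decide whether every $\alpha$ is
extendable \cite{Sto,Wr}.

We use two further results. Valiant and Vazirani \cite{VV} give a randomized
polynomial-time map on 3-CNF formulas with the following property. An
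unsatisfiable formula stays unsatisfiable. A satisfiable formula is sent, with
inverse polynomial probability, to one with exactly one satisfying assignment.
Boppana, H{\aa}stad and Zachos \cite{BHZ} show that the polynomial hierarchy
collapses if unsatisfiability has an Arthur--Merlin protocol.

The following way of making a matrix homogeneous is standard; compare
\cite{PTV,MP}.

\begin{lemma}
\label{lem:split}
Suppose that the row space of $\A$ contains a vector $\omega$ of positive
integers. Replace each cell $i$ by $\omega_i$ copies. There is a homogeneous
matrix $\A^\omega$ whose moves are the moves of $\A$ with the $i$-th entry
repeated on all copies of $i$. Taking the minimum over the copies of each cell
maps every fiber of $\A^\omega$ bijectively onto a fiber of $\A$, and this map
commutes with the addition of moves.
\end{lemma}

\begin{proof}
Give the first copy of $i$ the column $\Ba_i$ and the other copies the zero
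column. Append one row for the difference between each further copy and the
first. The kernel is as stated. The entries of each move sum to $\omega'\Bz=0$,
so $\A^\omega$ is homogeneous. Adding a move changes the minimum over the
copies of $i$ by $z_i$, and a vector is nonnegative exactly when all these
minima are.
\end{proof}

In particular, $\A$ and $\A^\omega$ have corresponding Markov bases and
corresponding two-element fibers.

\section{Indispensable monomials and indispensable binomials}
\label{sec:mono}

We begin with the upper bounds, which are simple. An NP oracle may be thought
of as an integer programming solver.

\begin{proposition}
\label{prop:list}
With an NP oracle, the indispensable monomials can be listed in time polynomial
in their number and in the size of $\A$. For a given set $\B$ of moves, the
following two properties are in coNP: $\B$ contains every indispensable
monomial; $\B$ is a Gr\"obner basis for a given lexicographic or weight order.
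\end{proposition}

\begin{proof}
Suppose that some indispensable monomials have been found. Ask whether there
are $\Bx\ne\By$ in a common fiber, within the degree bound for primitive moves,
such that $\Bx$ is divisible by none of them. This is an NP question. If the
answer is no, the list is complete. Otherwise binary search gives a solution
with least $|\Bx|$, and this $\Bx$ is a new minimal multi-element.

The set $\B$ misses an indispensable monomial if and only if some primitive
move has a part that is divisible by no part of a nonzero move in $\B$. It
fails to be a Gr\"obner basis if and only if the initial term of some primitive
move is divisible by no initial term of $\B$. In both cases any nonzero move
with the stated property is a certificate.
\end{proof}

\begin{proposition}
\label{prop:upper}
The following properties are in $\Sigma_2^p$:
1) there is an indispensable binomial;
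2) the minimal Markov basis is not unique;
3) some minimal Markov basis contains a dispensable monomial;
4) a given set $\B$ of moves is not a Markov basis.
\end{proposition}

\begin{proof}
For 1), guess two elements of a fiber with disjoint supports and require that
every element of the fiber is one of them. For the others, guess $\Bx,\By$ in a
common fiber and a set $S$ of cells that contains $\supp(\Bx)$ and avoids
$\supp(\By)$. Require that
\begin{equation}
\label{eq:sep}
\text{the support of every element of the fiber lies in $S$ or avoids $S$.}
\end{equation}
Such data exist exactly for the fibers with more than one class. For 2), guess
a third element of the fiber. For 3), require also that its support meets that
of $\Bx$. For 4), require that no move of $\B$ has its two parts in this fiber
and on opposite sides of $S$. This condition separates $\Bx$ from $\By$.
Conversely, consider a fiber of least degree that $\B$ does not connect. Its
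elements with a common cell are connected by $\B$, so we can take for $S$ the
set of cells used by one component.
\end{proof}

In this section and the next we describe columns as sums of unit vectors. Each
clause $C$ of $\varphi$ has a unit vector $\gamma_C$. For a variable $v$ and
$a\in\{0,1\}$, let $\Gamma(v,a)$ be the sum of $\gamma_C$ over the clauses that
are made true by $v=a$.

\begin{theorem}
\label{thm:exist}
Deciding whether a homogeneous toric ideal has an indispensable binomial is
$\Sigma_2^p$-complete.
\end{theorem}

\begin{proof}
Given $\varphi$, take further unit vectors $\rho_i,\pi_{ia},\eta_j$, where
$i\in\mathbb{Z}/k$, $a\in\{0,1\}$ and $1\le j\le l$. The {\em basic} columns are
\[
X_{ia}=\rho_i+\pi_{ia},\qquad Y_{ia}=\rho_{i+1}+\pi_{ia}.
\]
We add three copies of each of the columns
\[
X_{i0}+Y_{i1},\quad \pi_{ia}+\Gamma(\alpha_i,a),\quad
\eta_j+\Gamma(\beta_j,a),\quad -\gamma_C,\quad
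Z=\sum_i\rho_i-\sum_j\eta_j-\sum_C\gamma_C .
\]
Let $c$ be the number of clauses. Give $\gamma_C$ the weight $-1$, give
$\pi_{ia}$ and $\eta_j$ the weight $c+1$, and give $\rho_i$ the weight
$l(c+1)+1$. All columns then have positive, polynomially bounded weight, so
Lemma \ref{lem:split} applies. A fiber in which a tripled column occurs has at
least three elements. Hence an indispensable move is a primitive move on the
basic columns.

A move on the basic columns has entries $g_{ia}$ at $X_{ia}$ and $-g_{ia}$ at
$Y_{ia}$, where $g_{i0}+g_{i1}$ does not depend on $i$. By considering the sign
of this sum, we see that the primitive moves are, up to sign,
\[
X_{i0}Y_{i1}-X_{i1}Y_{i0}
\qquad\text{and}\qquad
\Bz_\alpha=\prod_iX_{i\alpha_i}-\prod_iY_{i\alpha_i}.
\]
The fiber of a move of the first kind contains a tripled column. The fiber of
$\Bz_\alpha$ has $\Bt=\sum_i(\rho_i+\pi_{i\alpha_i})$, and it cannot use the
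columns $X_{i0}+Y_{i1}$.

An element of this fiber that does not use $Z$ contains $k$ basic columns.
These exhaust the rows $\pi_{ia}$, and the rows $\eta_j$ and $\gamma_C$ then
exclude all other columns. So the element is $\Bz_\alpha^+$ or $\Bz_\alpha^-$.
An element that uses $Z$ does so once. It contains the columns
$\pi_{i\alpha_i}+\Gamma(\alpha_i,\alpha_i)$, one column for each $\beta_j$, and
some columns $-\gamma_C$. The row $\gamma_C$ can be balanced exactly when $C$
has a true literal. Thus $\Bz_\alpha$ is indispensable if and only if $\alpha$
is not extendable.
\end{proof}

\begin{corollary}
Unless the polynomial hierarchy collapses, no algorithm with an NP oracle lists
the indispensable binomials in time polynomial in their number and in the size
of $\A$.
\end{corollary}

\begin{proof}
Running such an algorithm for the time allowed for an empty list would decide
the problem of Theorem \ref{thm:exist}. This gives
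$\Sigma_2^p={\rm P}^{\rm NP}$.
\end{proof}

\section{Uniqueness for hierarchical models with structural zeros}
\label{sec:unique}

A hierarchical model is given by its generators $D_1,\dots,D_r$. These are sets
of variables, none containing another, whose union is the set of all variables.
The sufficient statistic consists of the $D_i$-marginals. We fix the model. The
input is the list of cells that are not structural zeros.

\begin{theorem}
\label{thm:unique}
If $r\le2$, the minimal Markov basis is unique for all levels and all
structural zeros. If $r\ge3$, deciding uniqueness is $\Pi_2^p$-complete, and so
is deciding whether all monomials of all minimal Markov bases are
indispensable.
\end{theorem}

We first express extendability through primitive moves.

\begin{lemma}
\label{lem:M}
From $\varphi$ one can compute in polynomial time a matrix $M$ with entries
between $-3$ and $3$, and a set of {\em marked} columns, with the following
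properties. If every $\alpha$ is extendable, no primitive move of $M$ is
positive on all marked columns. Otherwise some primitive move of $M$ equals $1$
on all marked columns.
\end{lemma}

\begin{proof}
Take unit vectors $\rho_i,\bar\rho_i,\eta_j,\gamma_C$. The unmarked columns are
\[
U_{ia}=\rho_i+\Gamma(\alpha_i,a),\qquad
\bar U_{ia}=\bar\rho_i-\Gamma(\alpha_i,a).
\]
The marked columns are $V_{ja}=\eta_j+\Gamma(\beta_j,a)$, two copies of each
$\gamma_C$, and
\[
P=-\sum_i\rho_i-\sum_j\eta_j-3\sum_C\gamma_C,\qquad
Q=-\sum_i\bar\rho_i-\sum_j\eta_j-\sum_C(n_C-1)\gamma_C,
\]
where $n_C$ is the number of $\beta$-variables in $C$.

Let $\Bg$ be a move that is positive on all marked columns. By the row
$\rho_i$, it is positive on $U_{i\alpha_i}$ for some $\alpha_i$. Suppose that
$\varphi(\alpha,\beta)$ holds. Then $P$, the $U_{i\alpha_i}$, the
$V_{j\beta_j}$ and at most two copies of each $\gamma_C$ sum to zero. This
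gives a nonzero move $\Bh\sqsubseteq\Bg$ that vanishes at $Q$. So $\Bg$ is not
primitive.

Now let $\alpha$ be not extendable. Let $\Bg$ be the indicator vector of the
marked columns together with all $U_{i\alpha_i}$ and $\bar U_{i\alpha_i}$. This
is a move. Let $\Bh\sqsubseteq\Bg$ be a move. If $h_P=h_Q=0$, the rows
$\rho_i,\bar\rho_i,\eta_j$ and then the rows $\gamma_C$ force $\Bh=0$. If
$h_P=h_Q=1$, the same argument applied to $\Bg-\Bh$ gives $\Bh=\Bg$. In the
remaining case we may assume $h_P=1$ and $h_Q=0$, after replacing $\Bh$ by
$\Bg-\Bh$ if necessary. Then $\Bh$ uses every $U_{i\alpha_i}$, no
$\bar U_{ia}$, and exactly one $V_{j\beta_j}$ for each $j$. It uses at most two
copies of $\gamma_C$, so every clause is true under $(\alpha,\beta)$. This is a
contradiction, and $\Bg$ is primitive.
\end{proof}

Next we realize $M$ in $r$-way tables with all line sums fixed, where $r\ge3$.
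A {\em line} is obtained by fixing all coordinates but one. As in the
universality theorem of De Loera and Onn \cite{DO}, each variable is
represented by a pattern of cells with alternating signs.

\begin{definition}
Let $\ell$ be a positive multiple of $4$. The {\em necklace} of length $\ell$
is the set of points
\[
t\Bone+\delta\in(\mathbb{Z}/\ell)^r,\qquad
t\in\mathbb{Z}/\ell,\quad \delta\in\{0,1\}^r,\quad \delta\neq 0,\Bone .
\]
Such a point lies in the $t$-th {\em box} and has the sign
$(-1)^{(r-1)t+|\delta|}$.
\end{definition}

\begin{lemma}
\label{lem:necklace}
Every box contains points of both signs. Every line that meets a necklace meets
it in two points of opposite signs. The graph joining collinear points is
connected, and it remains connected when at most one point is removed from each
box.
\end{lemma}

\begin{proof}
The first claim holds because $|\delta|$ can be $1$ or $2$. If the fixed
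coordinates of a line are not all equal, the line meets only one box, in two
points whose values of $|\delta|$ differ by one. If they all equal $t$, it
contains one point of box $t$ with $|\delta|=1$ and one point of box $t-1$ with
$|\delta|=r-1$. These have opposite signs.

For $r=3$ a box is a hexagon. For $r\ge4$ it is the graph of the $r$-cube,
which is $r$-connected, with two vertices removed. In both cases it stays
connected after one more removal. Consecutive boxes are joined by $r\ge3$
disjoint edges, at least one of which survives.
\end{proof}

\begin{lemma}
\label{lem:table}
Let $r\ge3$ be fixed. From $M$ one can compute in polynomial time a set $X$ of
cells of an $r$-way table, and nonzero $0/1$ vectors $\Bm,\Bn$ on $X$ with
disjoint supports, such that the integer vectors on $X$ with zero line sums are
exactly
\begin{equation}
\label{eq:ker}
\Bz(\Bg)+\lambda(\Bn-\Bm),\qquad \Bg\ \text{a move of}\ M,\quad
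\lambda\in\mathbb{Z}.
\end{equation}
Here $\Bz(\Bg)$ vanishes on $\supp(\Bn)$, and each of its other entries is
$g_j$ or $-g_j$ for a fixed column $j$. For every $j$, both $g_j$ and $-g_j$
occur outside $\supp(\Bm)$. The entries on $\supp(\Bm)$ are the $g_j$ with $j$
marked, each occurring at least once.
\end{lemma}

\begin{proof}
Start with a necklace $N_0$ that has at least as many negative points as there
are marked columns. Let $\Bn-\Bm$ be its sign vector. Assign the negative
points to the marked columns surjectively. For each row $\rho$ of $M$ create a
cell $b_\rho$ with $r$ new levels.

For each column $j$ take a sufficiently long necklace $N_j$. Choose some of its
points, called {\em sites}, in distinct boxes whose numbers are divisible by
$4$, and give each site a {\em target} cell as follows. For each row $\rho$
there are $|M_{\rho j}|$ sites with the sign of $M_{\rho j}$ and with target
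$b_\rho$. For each negative point of $N_0$ assigned to $j$ there is one positive
site with that point as its target.

Map $N_j$ into the table coordinate by coordinate. On the $i$-th axis, the
$i$-th coordinate of a site goes to the $i$-th level of its target. Every other
residue goes to a new level, which we call {\em private}. Let $X$ consist of
$N_0$ and the images of all points of the $N_j$ that are not sites.

Coordinates of different sites are at cyclic distance at least $3$, whereas the
coordinates of one point are at distance at most $1$. Hence a point that is not
a site has a private level. Likewise, a line of $N_j$ containing no site has a
private level among its fixed coordinates. A private level determines $j$ and a
residue $t$. All points having this level have their coordinates in
$\{t-1,t,t+1\}$, where the coordinate maps are injective. Therefore the points
that are not sites have distinct images, outside $N_0$ and different from the
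$b_\rho$. Moreover, a line of $N_j$ containing no site is mapped to a line that
contains exactly two cells of $X$.

Let $\Bz$ be a vector on $X$ with zero line sums. By Lemma \ref{lem:necklace},
on the points of $N_j$ that are not sites it equals an integer $g_j$ times the
sign. Let $\Bv_j$ be the image of the whole sign vector of $N_j$, sites
included, and put $\Bz(\Bg)=\sum_jg_j\Bv_j$. Then $\Bz-\Bz(\Bg)$ has zero line
sums and is supported on $N_0$ and the cells $b_\rho$. No $b_\rho$ is collinear
with another of these cells. So the entry $(M\Bg)_\rho$ of $\Bz(\Bg)$ at
$b_\rho$ is zero. By Lemma \ref{lem:necklace} again, $\Bz-\Bz(\Bg)$ is a
multiple of $\Bn-\Bm$. Conversely, every vector \eqref{eq:ker} is supported on
$X$ and has zero line sums. The description of the entries follows from the
construction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
For $r=1$ there are no nonzero moves. For $r=2$ the cells form a two-way table
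with structural zeros, whose rows and columns are the entries of the two
marginals. Its minimal Markov basis is unique by \cite{AT}.

Let $r\ge3$. The upper bounds are in Proposition \ref{prop:upper}. Given a cell
$(q_1,\dots,q_r)$ of an $r$-way table, give the variable $v$ the level
$(q_i\mid v\notin D_i)$. The levels of the variables in $D_i$ do not involve
$q_i$. They determine every other $q_j$, because $D_i\not\subset D_j$. So the
$D_i$-marginals are the line sums in direction $i$. It is therefore enough to
consider the set $X$ obtained from Lemmas \ref{lem:M} and \ref{lem:table}.

Call a frequency vector {\em reduced} if it vanishes on $\supp(\Bn)$. By
\eqref{eq:ker}, the fiber of a reduced vector consists of the nonnegative
vectors $\Bx+\lambda(\Bn-\Bm)$, where $\lambda\ge0$ and $\Bx$ is a reduced
element of the fiber. Since both signs of each entry occur, the inequality
$\Bz(\Bg)^+-\Bz(\Bh)\ge0$ is equivalent to $\Bh\sqsubseteq\Bg$. So for primitive
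$\Bg$, the only reduced elements in the fiber of $\Bz(\Bg)^+$ are
$\Bz(\Bg)^+$ and $\Bz(\Bg)^-$. Similarly $\Bm-\Bz(\Bh)\ge0$ forces $\Bh=0$.
Hence the fiber of $\Bm$ is $\{\Bm,\Bn\}$, and $\Bn-\Bm$ is indispensable.

The move $\Bn-\Bm$ and the moves $\Bz(\Bg)$ with $\Bg$ primitive form a Markov
basis. Indeed, let $\Bx-\By$ be as in \eqref{eq:ker}, with $\lambda\ge0$. Then
$\Bx\ge\lambda\Bn$, so we can subtract $\Bn-\Bm$ from $\Bx$ exactly $\lambda$
times. We then write $\Bg$ as a sum of primitive moves $\Bh\sqsubseteq\Bg$ and
subtract the corresponding $\Bz(\Bh)$ one at a time.

Suppose that every $\alpha$ is extendable. For primitive $\Bg$, Lemma
\ref{lem:M} shows that neither part of $\Bz(\Bg)$ is divisible by $\Bm$. So the
two parts form a fiber. Our Markov basis thus consists of indispensable moves,
and it is the unique minimal one.

Suppose that some $\alpha$ is not extendable. Let $\Bg$ be primitive and equal
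to $1$ on the marked columns, and put $\Bz=\Bz(\Bg)$. The fiber of $\Bz^+$ is
\begin{equation}
\label{eq:three}
\{\Bz^-\}\cup\{\Bz^+,\ \Bz^+-\Bm+\Bn\},
\end{equation}
and these two sets are its classes. By Theorem \ref{thm:known}, the minimal
Markov basis is not unique and some minimal Markov basis contains a dispensable
monomial.
\end{proof}

\section{Recognition of Markov bases}
\label{sec:recog}

The Markov bases of the previous section may have exponentially many moves. We
now consider sets of moves that are small enough to be part of the input.

\begin{theorem}
\label{thm:recog}
From a 3-CNF formula $\psi$ one can compute in polynomial time a homogeneous
matrix $\A$ with the following properties.
\begin{enumerate}
\item If $\psi$ has exactly one satisfying assignment, the moves of degree at
most two form a Markov basis.
\item If $\psi$ is unsatisfiable, they do not form a Markov basis.
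\item In both cases every indispensable monomial has degree at most two.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:recog}
Each of the following properties is NP-hard under randomized reductions, and is
not in coNP unless the polynomial hierarchy collapses:
1) a given set of moves is a Markov basis;
2) a given homogeneous toric ideal is generated by quadrics.
\end{corollary}

\begin{proof}
The moves of degree at most two can be listed in polynomial time. They form a
Markov basis if and only if the toric ideal is generated by quadrics after
repeated columns are deleted. Given a formula, apply the map of \cite{VV}
polynomially many times, and apply Theorem \ref{thm:recog} to each result. If
the formula is satisfiable, then with high probability one of the instances has
the property. If it is unsatisfiable, none has. Short certificates of failure
would therefore give an Arthur--Merlin protocol for unsatisfiability, and
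\cite{BHZ} applies.
\end{proof}

The plan of the proof is as follows. The main cells are local states of a system
of constraints. A constraint may be violated only while it holds a {\em chip}.
One chip can spread to all constraints, but chips cannot arise from nothing. One
fiber will have a left side with chips of one colour and a right side with chips
of another. The passage between the sides is free of chips, so it exists only if
$\psi$ is satisfiable. A third colour serves to connect the fibers that contain
inconsistent local states.

\subsection{Constraints and chips}

\begin{lemma}
\label{lem:rigid}
From $\psi$ one can compute in polynomial time a system of Boolean constraints,
each on at most four variables and with each variable in two to five
constraints, that is satisfiable if and only if $\psi$ is. Moreover, suppose
that two distinct assignments both satisfy every constraint containing a
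variable on which they differ. Then $\psi$ has at least two satisfying
assignments.
\end{lemma}

\begin{proof}
We may assume that each of the $q$ variables of $\psi$ lies in one to three
clauses. Indeed, replacing the occurrences of a variable by copies joined by a
cycle of implications preserves the number of satisfying assignments.

Take variables $b_{kl}$ for $1\le k,l\le q$, and $\tau_{kC}$ for each $k$ and
each clause $C$. The constraint $(k,C)$ says that $(b_{k1},\dots,b_{kq})$
satisfies $C$. It also contains the variable $\tau_{kC}$, on which it imposes
nothing. For each $l$, arrange $b_{1l},\dots,b_{ql}$ and all $\tau_{lC}$ in a
path, and impose an equality constraint on each edge of the path. The system is
satisfiable exactly when $\psi$ is.

Suppose that two assignments as in the statement differ somewhere on the $l$-th
path. The equality constraints make them differ on the whole path, in particular
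at every $\tau_{lC}$. So both satisfy every constraint $(l,C)$. Their
restrictions to $(b_{l1},\dots,b_{lq})$ satisfy $\psi$ and differ at $b_{ll}$.
\end{proof}

Number the constraints $1,\dots,n$. By adding new variables with unit clauses to
$\psi$, we may assume $n>880$. Put $N=n+1$. Take independent symbols $h$, the
{\em fuel}, and $c_i$, $i\in\mathbb{Z}/N$, the {\em chips}. Let the {\em waste}
$w_i$ be a further letter with the value
\[
w_i=h\,c_i/c_{i+1}^2 .
\]
Every monomial in the letters $h,c_i,w_i$ then has a {\em value}, which is a
Laurent monomial in $h$ and the $c_i$. Replacing $hc_i$ by $c_{i+1}^2w_i$
preserves the value. Borrowing the language of \cite{BLS}, we call this
{\em firing}. The cyclic form of these relations was suggested by the
determinantal semigroup rings studied in \cite{GKMT}.

\begin{lemma}
\label{lem:chips}
Let $u,u'$ be monomials in $h,c_i,w_i$ with the same value.
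\begin{enumerate}
\item If $u$ contains no chip and has degree less than $N$ in $h$, then $u'=u$.
\item If neither contains $h$, then $u$ can be turned into $u'$ by steps
\begin{equation}
\label{eq:pair}
c_{i+1}^2c_j\,w_i\ \longrightarrow\ c_i\,c_{j+1}^2\,w_j .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a_i,a_i'$ be the exponents of $c_i$ in $u,u'$. Let $\lambda_i$ be the
exponent of $w_i$ in $u'$ minus that in $u$. Equality of values means
\[
a_i'=a_i-\lambda_i+2\lambda_{i-1},\qquad
\sum_i\lambda_i=\deg_hu-\deg_hu'.
\]
In the first case $\lambda_i\le2\lambda_{i-1}$ for all $i$. Going round the
cycle gives $\lambda_i\le2^N\lambda_i$, so $\lambda_i\ge0$. Since
$\sum_i\lambda_i<N$, some $\lambda_i$ is zero. Then all are zero, and $u'=u$.

In the second case $\sum_i\lambda_i=0$. If $\lambda\ne0$, there are $i,j$ with
$\lambda_i<0\le\lambda_{i+1}$ and $\lambda_{j-1}\le0<\lambda_j$. Then $u$
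contains $w_i$, and $a_{i+1}\ge2$, $a_j\ge1$. If $j=i+1$, then $a_j\ge3$. So
\eqref{eq:pair} applies to $u$. It preserves the value and decreases
$\sum_i|\lambda_i|$.
\end{proof}

\subsection{The configuration}

Introduce Boolean {\em switches} $\mu_0,\dots,\mu_n$. A {\em state} of the
constraint $p$ is an assignment of its variables and of $\mu_{p-1},\mu_p$, such
that $\mu_{p-1}\ge\mu_p$. The state is {\em valid} if it satisfies the
constraint.

We take a symbol $y_p$ for each constraint. For each variable or switch $v$
shared by two constraints $p<p'$ we take two symbols $y_{vpp'0}$ and
$y_{vpp'1}$. All these symbols are called {\em guards}. There are two more
symbols $y_L,y_R$, which are not guards. The {\em label} of a state of $p$ is
the product of the following symbols:
\begin{itemize}
\item $y_p$;
\item for each $v$ with value $b$ that $p$ shares with a constraint $p'$, the
symbol $y_{vpp'b}$ if $p<p'$ and the symbol $y_{vp'p,1-b}$ if $p'<p$;
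\item $y_L$ if $p=1$ and $\mu_0=1$, and $y_R$ if $p=n$ and $\mu_n=0$.
\end{itemize}
A label has degree at most $19$. Two labels have no common guard if and only if
they belong to different constraints and agree on everything that these share.

Take three independent copies of the letters $h,c_i,w_i$, with {\em colours}
$O,L,R$ written as superscripts. We define a matrix $\A_0$ by giving each cell a
value, namely a Laurent monomial whose exponent vector is its column. There are
four kinds of cells.
\begin{itemize}
\item A {\em particle} is the label of a state times $h^Ou^Lu^R$, where
$u^\kappa$ is the fuel or a chip of colour $\kappa$. If the state is not valid,
at least one of $u^L,u^R$ must be a chip.
\item A {\em carrier} is $c_i^Oc_j^Lc_k^R$ times any monomial of degree between
$0$ and $19$ in the symbols $y$. This monomial is also called its label.
\item The {\em free chips} $c_i^L,c_i^R$ and the wastes $w_i^O,w_i^L,w_i^R$ are
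cells.
\item The {\em markers} are $f_L=y_L/c_0^L$, $f_R=y_R/c_0^R$, and
$f_y=y^2/(c_0^Oc_0^Lc_0^R)$ for each guard $y$.
\end{itemize}
The number of cells is polynomial in $n$. Give each chip the weight $1$, and each
fuel and each symbol $y$ the weight $2$. Then every cell has a weight between $1$
and $44$.

For a frequency vector $\Bx$, let $\Bx^\kappa$ be the product of the letters of
colour $\kappa$ in its particles, carriers, free chips and wastes. The markers do
not contribute to $\Bx^\kappa$. A move is {\em small} if each of its parts
consists of at most $10$ cells. We write $\Bx\sim\Bx'$ if $\Bx$ and $\Bx'$ are
connected by small moves.

A step \eqref{eq:pair} is a small move, since the three chips can be changed
inside the cells that hold them. The exchange of two chips of the same colour
between two cells is also a small move.

\begin{definition}
A frequency vector is {\em active} if it contains a carrier, or two particles
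(possibly equal) whose labels have a common guard. Otherwise it is
{\em passive}.
\end{definition}

\begin{lemma}
\label{lem:active}
If $\Bx,\Bx'$ are active and lie in the same fiber, then $\Bx\sim\Bx'$.
\end{lemma}

\begin{proof}
A carrier turns a particle into a carrier with the same label. In each colour in
which the particle holds fuel, we fire the chip of the carrier and put the two
new chips into the two cells. If two particles have a common guard $y$, we delete
$y$ from both labels, add $f_y$ and the carrier $c_0^Oc_0^Lc_0^R$, and use this
carrier to turn both into carriers. This is one small move, which produces a
marker, three carriers and at most six wastes. So we may assume that $\Bx$ and
$\Bx'$ contain no particles, and hence no fuel.

Whenever a guard $y$ occurs twice in the labels, replace these two occurrences by
$f_y$ and a new carrier $c_0^Oc_0^Lc_0^R$. Replace each occurrence of $y_L$ by
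$f_L$ and a free chip $c_0^L$, and treat $y_R$ in the same way. Afterwards the
product of the labels is a squarefree product of guards. The fiber then
determines this product and the number of markers of each kind. Consequently
$\Bx^\kappa$ and $\Bx'^\kappa$ have the same value for each colour $\kappa$. By
Lemma \ref{lem:chips} we can make them equal.

The number of carriers is the number of chips of colour $O$, so it is the same in
$\Bx$ and $\Bx'$. Fill each label with blanks to length $19$. Now $\Bx$ and
$\Bx'$ differ only by a permutation of the chips of each colour and a permutation
of the entries of the labels. Each transposition is a small move.
\end{proof}

A passive vector has at most one particle for each constraint. Call a constraint
{\em present} if it has a particle. The states of the particles fit together to
an assignment of the variables and switches of the present constraints.

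\begin{lemma}
\label{lem:passive}
Let $\Bx$ be passive and let $\Bx'$ lie in its fiber. Then $\Bx'$ is passive. It
has the same present constraints, the same markers $f_y$ and the same wastes of
colour $O$. The two assignments agree on everything that is shared by a present
and an absent constraint.
\end{lemma}

\begin{proof}
A guard $y$ occurs at most once in the labels of $\Bx$. So $\Bx'$ has at most as
many markers $f_y$ as $\Bx$. Let $\delta\ge0$ be the total difference over all
guards. Then $\Bx'^O(c_0^O)^\delta$ has the same value as $\Bx^O$, which has no
chip and has degree at most $n<N$ in the fuel. By Lemma \ref{lem:chips},
$\delta=0$ and $\Bx'^O=\Bx^O$. Thus $\Bx'$ has no carrier, and its labels contain
the same guards as those of $\Bx$, each once. The remaining claims can be read
from these guards.
\end{proof}

Call a passive vector {\em left} if all constraints are present and all switches
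are $0$. Call it {\em right} if all constraints are present and all switches
are $1$.

\begin{lemma}
\label{lem:connect}
Suppose that $\psi$ has at most one satisfying assignment. Let $\Bx,\Bx'$ be
passive vectors in the same fiber. Then $\Bx\sim\Bx'$, except possibly when one
of them is left and the other is right.
\end{lemma}

\begin{proof}
We first make the switches agree. The following are small moves.
\begin{itemize}
\item Flip $\mu_p$, if $p$ and $p+1$ are present, $\mu_{p-1}=1$ and
$\mu_{p+1}=0$.
\item Change $\mu_0$ from $1$ to $0$ and add $f_L$ and a free chip $c_0^L$, if
$1$ is present and $\mu_1=0$.
\item Change $\mu_n$ from $0$ to $1$ and add $f_R$ and a free chip $c_0^R$, if
$n$ is present and $\mu_{n-1}=1$.
\end{itemize}
Consider a maximal interval $a,\dots,b$ of present constraints. In both vectors
$\mu_{a-1}\ge\dots\ge\mu_b$. By Lemma \ref{lem:passive}, the values of
$\mu_{a-1}$ agree unless $a=1$, and those of $\mu_b$ agree unless $b=n$. If both
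ends agree, moves of the first kind suffice. Suppose that $a=1$, and that $\mu_0$
is $1$ in $\Bx$ and $0$ in $\Bx'$. Then $\Bx'$ has only zeros on the interval.
Also $\mu_b=0$ in $\Bx$, since otherwise $b=n$, $\Bx$ is right and $\Bx'$ is
left. So we can lower the switches of $\Bx$ one at a time, ending with $\mu_0$. A
disagreement at $\mu_n$ is handled symmetrically, by raising switches.

Now the switches agree. The exponents of $y_L$ and $y_R$ show that the numbers of
markers $f_L$ and $f_R$ agree. Hence $\Bx^\kappa$ and $\Bx'^\kappa$ have the same
value for $\kappa=L,R$. By Lemma \ref{lem:chips}, for each of these colours
either both contain a chip, or neither does and they are equal. By Lemma
\ref{lem:passive}, a variable on which the assignments differ lies only in
present constraints.

Suppose that there are no chips. Then all states in $\Bx$ and $\Bx'$ are valid.
Extend the two assignments in the same way to the remaining variables. They
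coincide by Lemma \ref{lem:rigid}, so $\Bx=\Bx'$.

Suppose that there are chips. A chip and a particle holding fuel of the same
colour can be fired by a small move, with the two new chips taking the places of
the old chip and of the fuel. In each colour that has chips, do this in $\Bx$ and
in $\Bx'$ until no fuel of that colour is left. Now every particle holds a chip,
so all states are allowed. Flip the differing variables one at a time. Each flip
changes at most five particles and preserves the product of their labels.
Finally, in each colour that has chips, apply the steps \eqref{eq:pair} and then
permute the chips.
\end{proof}

\begin{proposition}
\label{prop:small}
\ \par
\begin{enumerate}
\item If $\psi$ has exactly one satisfying assignment, the small moves form a
Markov basis for $\A_0$.
\item If $\psi$ is unsatisfiable, some fiber of $\A_0$ is the union of two
nonempty sets that have no cell in common. Each of its elements consists of at
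least $n$ cells.
\item In both cases some nonzero small move applies to every multi-element.
\end{enumerate}
\end{proposition}

\begin{proof}
1. By Lemmas \ref{lem:active}, \ref{lem:passive} and \ref{lem:connect}, it
remains to connect a left vector $\Bx$ with a right vector $\Bx'$ in the same
fiber. Define a passive vector $\Bx''$ as follows. All constraints are present,
the variables satisfy all of them, and the switches are $(1,0,\dots,0)$. The
letters of colour $L$ and the markers $f_L$ are placed as in $\Bx'$. The letters
of colour $R$ and the markers $f_R$ are placed as in $\Bx$. The markers $f_y$ and
the wastes of colour $O$ are those of $\Bx$. Since $\mu_0$ is as in $\Bx'$ and
$\mu_n$ is as in $\Bx$, the vector $\Bx''$ lies in the same fiber. It is neither
left nor right, so $\Bx\sim\Bx''\sim\Bx'$.

2. Consider the fiber whose value is the product of all guards times
$y_Ly_R(h^Oh^Lh^R)^n$. It contains a left vector: take any assignment and one
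marker $f_L$, and give each particle a chip of colour $L$ by firing $n$ times,
starting from a free chip $c_0^L$. Symmetrically it contains a right vector. By
Lemma \ref{lem:passive}, every element $\Bx$ of the fiber is passive, has all
constraints present, and has no marker $f_y$ and no waste of colour $O$.

If $\mu_0=1$, then $\Bx$ has no $f_L$, and $\Bx^L=(h^L)^n$ by Lemma
\ref{lem:chips}. If $\mu_n=0$, then $\Bx$ has no $f_R$, and $\Bx^R=(h^R)^n$. If
both held, all states would be valid, which is impossible. So $\Bx$ is left or
right. The left elements use only particles with switches $(0,0)$, the marker
$f_L$, and free chips and wastes of colour $L$. The right elements use only
particles with switches $(1,1)$, the marker $f_R$, and free chips and wastes of
colour $R$.

3. By the three lemmas we need only consider a left vector $\Bx$ and a right
vector $\Bx'$ in a common fiber, and by symmetry we need only find a move for
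$\Bx$. The monomials $\Bx^L$ and $\Bx'^Lc_0^L$ have the same value. So $\Bx^L$
contains a chip, by Lemma \ref{lem:chips}. If some particle holds $h^L$, we can
fire this chip. Otherwise we can flip a variable.
\end{proof}

\subsection{Reduction to degree two}

The last step is the classical passage to a Veronese subring \cite{Mu}.

\begin{proof}[Proof of Theorem \ref{thm:recog}]
Apply Lemma \ref{lem:split} to $\A_0$ with the weights given above. Add one more
cell $*$, whose column is a new unit vector. The resulting matrix $\A_1$ is
homogeneous, and small moves become moves of degree at most $K=440$. Call a
frequency vector of degree $K$ for $\A_1$ a {\em block}. Let $\A$ have the column
$\A_1\Bv$ for each block $\Bv$. Since $K$ is a constant, $\A$ has polynomial
size.

A frequency vector for $\A$ is a frequency vector for $\A_1$ together with a
partition into blocks. Any two partitions of the same vector are connected by
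exchanges of one cell between two blocks, which are moves of degree at most two.
To perform a move of $\A_1$ of degree at most $K$, we gather its cells in one
block by exchanges and then replace this block by a move of degree one. Thus
assertion 1 follows from Proposition \ref{prop:small}. The same argument shows
that, in both cases, a nonzero move of degree at most two applies to every
multi-element of $\A$. This gives assertion 3.

For assertion 2, take the fiber of Proposition \ref{prop:small} with every cell
replaced by all its copies. Add fewer than $K$ copies of $*$ to make the degree a
multiple of $K$. In the corresponding fiber of $\A$, every block contains a cell
other than $*$. So no block occurs on both sides, and the fiber has more than one
class. Its degree is at least $n/K>2$, so moves of degree at most two do not
connect it.
\end{proof}

\section{Examples}
\label{sec:examples}

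\paragraph*{Hierarchical models.}
The complete independence model and the no three-factor interaction model of
three-way tables have three generators. The model $12/13/23/34$ has four. These
are the multi-way models discussed in \cite{ATY}. By Theorem \ref{thm:unique},
uniqueness is $\Pi_2^p$-complete for each of them when the levels and the
structural zeros vary. In the terminology of \cite{ATY}, the proof shows that it
is hard to distinguish Case 1, a unique minimal basis, from Case 3, a minimal
basis with a dispensable monomial.

\paragraph*{A formula with two clauses.}
Lemma \ref{lem:M} also works for $k=1$. For
$\varphi=(\alpha\vee\beta)\wedge(\alpha\vee\neg\beta)$ it gives
\[
M=\left[\begin{array}{rrrr|rrrrrrrr}
1&1&0& 0&0&0&0&0&0&0&-1& 0\\
0&0&1& 1&0&0&0&0&0&0& 0&-1\\
0&0&0& 0&1&1&0&0&0&0&-1&-1\\
0&1&0&-1&0&1&1&1&0&0&-3& 0\\
0&1&0&-1&1&0&0&0&1&1&-3& 0
\end{array}\right].
\]
The first four columns are $U_0,U_1,\bar U_0,\bar U_1$, and the last eight are
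marked. The assignment $\alpha=1$ is extendable. Accordingly
$(0,1,0,1,1,\dots,1)$ is not primitive, since it dominates the move
$(0,1,0,0,0,1,1,0,1,1,1,0)$. The assignment $\alpha=0$ is not extendable, and
$(1,0,1,0,1,\dots,1)$ is primitive. This move produces a fiber \eqref{eq:three}
with one indispensable and two dispensable monomials.

\paragraph*{Chips on a cycle of length three.}
For $N=3$, no other monomial has the value of $h^2$. On the other hand, $h^3$ has
the same value as $c_0c_1c_2w_0w_1w_2$. A single chip spreads over any amount of
fuel:
\[
h^2c_0\ \longrightarrow\ hc_1^2w_0\ \longrightarrow\ c_1c_2^2w_0w_1 .
\]
This shows the two roles of the cycle. It has no last chip, so every chip can be
fired. It is longer than $n$, so the fuel of a passive vector cannot create
chips.

\section{Some discussions}
\label{sec:disc}

Indispensable monomials are the minimal elements of a set defined by an
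existential condition, namely that the fiber has a second element. This is why an
integer programming solver can list them and can tell when the list is complete.
Uniqueness depends in addition on the universal condition \eqref{eq:sep}. Theorem
\ref{thm:unique} shows that this second quantifier cannot be removed unless the
polynomial hierarchy collapses. Under the same assumption, Corollary
\ref{cor:recog} rules out an extension of the criteria of \cite{OH,MO} to all
toric ideals by means of obstructions that can be checked in polynomial time.

The constructions rely on holes of the semigroup generated by the columns.
Condition \eqref{eq:sep} says that $\Bt-\Ba_i-\Ba_j$ lies outside this semigroup
for all $i\in S$ and $j\notin S$. If the semigroup is normal, this can be checked
by linear programming and lattice membership. Non-uniqueness and incompleteness
then do have short certificates.

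Two questions are not settled here. First, Theorem \ref{thm:unique} requires
structural zeros. It does not determine the sizes of complete tables for which a
given model has a unique minimal Markov basis. Second, we do not know whether the
recognition of Markov bases is $\Pi_2^p$-complete. Lemma \ref{lem:connect} needs
a formula with at most one satisfying assignment, and this is why the reduction
is randomized. To go further by this method, one would have to connect different
satisfying assignments by few moves without creating a passage when there are
none.

\end{document}
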